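\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AuD}{\overline{\Delta}_{\mathrm{D}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{Age upon Decisions Without Timestamps in FCFS M/G/1 Systems: Exponential Service Is the Unique Worst Case When the Decision Rate Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an Internet of Things (IoT) system in which Poisson updates of rate $\lambda$ pass through a stationary first-come-first-served (FCFS) queue with i.i.d.\ positive service times of mean $1/\mu<1/\lambda$. The monitor knows these statistics but sees no timestamps. It schedules its decisions from the reception times alone, at any positive rate it chooses. Let $\Delta^*$ be the infimum of the average age upon decisions (AuD) over such schedules. We prove that 1) $\Delta^*\le 1/(\mu-\lambda)$ for every service distribution, even one of infinite variance, with equality if and only if the distribution is exponential; 2) $\Delta^*=1/(\theta-\lambda)$ if the service density is log-concave, is positive near zero, and has exponential decay rate $\theta$, so that uniform service overtakes deterministic service; 3) for every fixed non-exponential service distribution, $\Delta^*$ stays bounded as the load $\rho=\lambda/\mu$ tends to one. Approaching these limits may require skipping most updates. For non-exponential service of finite variance and at most one decision per update, a bounded AuD in heavy traffic is possible while using a fraction $(1-\rho)^{O(1)}$ of the updates, and it forces this fraction to be $O(1-\rho)$.
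\end{abstract}

\section{Introduction}
In many Internet of Things (IoT) applications, sensors report to a monitor that acts on their reports. An action is useful only if the report behind it is recent. The age of information (AoI) measures, at each instant, how long ago the newest received update was generated \cite{Kaul}. The age upon decisions (AuD) evaluates this quantity only at the instants when the monitor acts \cite{Dong18}. It therefore depends on when decisions are made as well as on how updates are delivered.

\subsection{Motivation}
Bao, Dong, Chen, Fan, and Letaief \cite{Bao} asked how the service process and the decision process should be chosen in a first-come-first-served (FCFS) M/G/1 system. They compared deterministic, uniform, and exponential service under Poisson and periodic decisions. With Poisson decisions, they showed that deterministic service is the best of the three and exponential service the worst. Their explanation is that less random service makes the reception process less uncertain.

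The decision processes in \cite{Bao} do not look at the reception process, however. For Poisson decisions, the average AuD contains the queueing term $\lambda\E[S^2]/(2(1-\rho))$, where $\lambda$ is the arrival rate, $S$ the service time, and $\rho$ the load. It diverges in heavy traffic for every service distribution. It is also unbounded over service distributions with a given mean, so exponential service is far from the worst.

We ask how far these results can be improved by a monitor that does watch the receptions. The sensor, the queue, and the packets are left unchanged. In particular, there is no feedback and there are no timestamps. The monitor has to infer from the spacing of the receptions which updates are fresh. This is not straightforward, because a long gap may mean that the queue was empty, or that a long service has built up a backlog.

\subsection{Main Contributions}
We fix the arrival rate $\lambda$ and the mean service time $1/\mu<1/\lambda$. We write $\Delta^*$ for the infimum of the average AuD over decision rules that see only reception times, know the statistics of the queue, and decide at any positive rate.
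\begin{itemize}
\item We prove that $\Delta^*\le1/(\mu-\lambda)$ for every distribution of positive service times, with equality only in the exponential case. Thus exponential service is the unique worst among \emph{all} service distributions. Even a distribution of infinite variance, whose mean delay is infinite, does strictly better.
\item We determine $\Delta^*$ exactly for log-concave service densities that are positive near zero. For uniform, deterministic, and exponential service, the values are $0$, $1/\mu$, and $1/(\mu-\lambda)$, respectively.
\item We prove that $\Delta^*$ stays bounded as $\lambda\uparrow\mu$ for every fixed service distribution other than the exponential one.
\item We quantify the cost in missed updates when the service is non-exponential with finite variance and each update is used at most once. Any missing probability in $(0,1)$ allows an average AuD strictly below the mean delay. A bounded AuD in heavy traffic is possible with a fraction $(1-\rho)^{O(1)}$ of the updates, and requires a fraction $O(1-\rho)$.
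\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} defines the decision rules. Section~\ref{sec:fixed} treats a fixed load, and Section~\ref{sec:heavy} treats heavy traffic. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\subsection{Related Works}
The AoI of FCFS queues was analyzed in \cite{Kaul,Inoue}. Extremal service distributions for AoI were studied in \cite{Talak}, where deterministic service is shown to be the worst for the preemptive last-come-first-served M/G/1 queue. For AuD, the arrival process and the offset between periodic arrivals and periodic decisions were optimized in \cite{Dong20}. The comparison of \cite{Bao} was carried over to bufferless systems in \cite{Chen}. None of these works chooses the decision epochs from the observed receptions. Estimators of unobserved timestamps have been developed for a different purpose, the scheduling of cellular transmissions \cite{Zhao}.

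The closest earlier results concern the output of a queue. By the reversibility arguments of Burke and Reich, the system time of a customer in a stationary M/M/1 queue is independent of the departures that precede its own \cite{Burke,Reich}, \cite[Ch.~2]{Kelly}. For exponential service and decisions made at reception epochs, our lower bound is a direct consequence of this fact, and we do not claim that case as new. Disney, Farrell, and de Morais \cite{Disney} showed that exponential service is the only nontrivial case in which an infinite-buffer M/G/1 queue has renewal output. That characterization does not bound the conditional delay for other distributions. Larson's queue inference engine \cite{Larson} estimates waiting times from the starts and ends of services. Those data reveal the idle periods, which our monitor does not see. Anantharam and Verd\'u \cite{AV} proved that the exponential server has the smallest timing capacity among servers of a given rate. Our extremal theorem is similar in spirit, but here the input is not coded and the objective is a conditional delay.

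Our proofs use standard filtering recursions \cite{Bremaud} and the classical device of evaluating a queueing transform at a root of its kernel. To our knowledge, the upper bound for general service, its equality case, and the heavy-traffic dichotomy are new.

\section{System Model}\label{sec:model}
Updates are indexed by $k\in\mathbb{Z}$. The inter-arrival times $X_k$ are i.i.d.\ exponential with rate $\lambda$. The service times $S_k$ are i.i.d., strictly positive, and independent of the arrivals, with distribution $F$ and mean $1/\mu$. We assume $\rho=\lambda/\mu<1$ and write
\[
\gamma=\mu-\lambda,\qquad \phi(x)=\E[e^{-xS}].
\]
No moment beyond the first is assumed unless we say so.

Update $k$ is received at time $t_k'$. Its system time $T_k$ and the inter-departure time $Y_k=t'_k-t'_{k-1}$ satisfy
\begin{equation}\label{eq:lindley}
T_k=(T_{k-1}-X_k)^++S_k,\qquad Y_k=(X_k-T_{k-1})^++S_k .
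\end{equation}
We use the stationary solution, in which $T_k$ is a function of $(X_j,S_j)_{j\le k}$. It is ergodic and satisfies \cite{Asmussen}
\begin{equation}\label{eq:standard}
\E[Y_0]=\frac1\lambda,\qquad \Pr\{X_1>T_0\}=\E[e^{-\lambda T_0}]=1-\rho,\qquad
\E[T_0]=\frac1\mu+\frac{\lambda\E[S^2]}{2(1-\rho)} .
\end{equation}

The monitor knows $\lambda$ and $F$. At time $t'_k$ it has observed only the history $H_k=(Y_k,Y_{k-1},\dots)$. It may also use i.i.d.\ uniform random variables $\xi_k$ that are independent of the queue.

\begin{definition}\label{def:rule}
\textit{(Reception-driven rule)} A reception-driven rule is a measurable map from $(H_k,\xi_k)$ to a locally finite set $\cZ_k\subset[0,\infty)$. The monitor decides at time $t'_k+z$ for every $z\in\cZ_k$ with $z<Y_{k+1}$. The AuD of this decision is $T_k+z$. The number $N_k$ of decisions that use update $k$ must satisfy $0<\E[N_k]<\infty$.
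\end{definition}

We call the resulting system an M/G/1/R system. By the ergodic theorem, its long-run average AuD and its missing probability are
\begin{equation}\label{eq:aud}
\AuD=\frac{1}{\E[N_0]}\,\E\Big[\sum_{z\in\cZ_0}(T_0+z)\mathbf 1\{z<Y_1\}\Big],\qquad p_{\rm mis}=\Pr\{N_0=0\}.
\end{equation}
We define $\Delta^*$ as the infimum of $\AuD$ over all reception-driven rules.

A rule is \emph{selective} if it decides once at time $t_k'$ with probability $q(H_k)$ and otherwise skips update $k$. In this case
\begin{equation}\label{eq:sel}
\AuD=\frac{\E[q(H_0)T_0]}{\E[q(H_0)]},\qquad 1-p_{\rm mis}=\E[q(H_0)].
\end{equation}
All our upper bounds are obtained with selective rules.

Poisson decisions are the special case in which $\cZ_k$ is a Poisson process generated from $\xi_k$. For them, \cite[Theorem~1]{Bao} can be written as
\begin{equation}\label{eq:bao}
\AuD^{\rm M/G/1/M}=\frac1\mu+\frac{\lambda\E[S^2]}{2(1-\rho)}+\frac{1-\rho}{\lambda\phi(\lambda)} .
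\end{equation}
We use \eqref{eq:bao} only for comparison.

\section{Average AuD With Reception-Driven Decisions}\label{sec:fixed}
We first give an explicit upper bound for general service. We then compare service distributions and discuss the missing probability.

\subsection{Average AuD of M/G/1/R Systems}
Define
\begin{equation}\label{eq:u}
u(x)=\begin{cases}1/\phi(x),&x\ge0,\\ 1+x/\mu,&-\gamma\le x\le 0.\end{cases}
\end{equation}

\begin{theorem}\label{th:bound}
In an FCFS M/G/1/R system, for every $\beta>0$,
\begin{equation}\label{eq:m}
\Delta^*\le m(\beta):=\frac{u(\beta)-\lambda u'(\beta)}{\mu u(\beta-\gamma)-\lambda u(\beta)}-\frac1\beta ,
\end{equation}
and the denominator $\mu u(\beta-\gamma)-\lambda u(\beta)$ is positive.
\end{theorem}
\begin{IEEEproof}
The monitor first selects histories under which the system time has a light tail. It then weights each of many further gaps $Y_k$ by $e^{-\beta Y_k}$. Suitable mixtures of these rules have an average AuD that tends to $m(\beta)$. See Appendices~\ref{app:lemmas} and~\ref{app:bound}.
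\end{IEEEproof}

In particular, $\Delta^*$ is finite even when $\E[S^2]=\infty$, in which case \eqref{eq:bao} is infinite.

\subsection{M/G/1/R Systems under Different Service Processes}
For log-concave densities we can determine the limit exactly. The lower bound covers all rules of Definition~\ref{def:rule}, including those that wait after a reception in order to learn more.

\begin{theorem}\label{th:logconcave}
Suppose that $S$ has a log-concave density $f$ that is positive on some interval $(0,\epsilon)$. Let $\theta=\lim_{y\to\infty}-y^{-1}\ln f(y)$. Then $\mu\le\theta\le\infty$ and
\[
\Delta^*=\frac1{\theta-\lambda},
\]
where the right side is zero if $\theta=\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:logconcave}.
\end{IEEEproof}

\begin{corollary}\label{cor:three}
For service that is uniform on $(0,2/\mu)$, deterministic, or exponential, we have
\[
\Delta^*_{\rm M/U/1/R}=0,\qquad \Delta^*_{\rm M/D/1/R}=\frac1\mu,\qquad \Delta^*_{\rm M/M/1/R}=\frac1{\mu-\lambda}.
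\]
For gamma service of shape $k\ge1$, we have $\Delta^*=1/(k\mu-\lambda)$.
\end{corollary}
\begin{IEEEproof}
The uniform, exponential, and gamma densities have $\theta=\infty$, $\mu$, and $k\mu$. With deterministic service, every AuD is at least $1/\mu$. Deciding at $t'_k$ exactly when $Y_k>1/\mu$ attains this value, because such an update did not wait.
\end{IEEEproof}

Uniform and deterministic service have exchanged the places they hold under Poisson decisions, while exponential service is still last. Our main result shows that it is last among all service distributions.

\begin{theorem}\label{th:main}
In every FCFS M/G/1/R system with arrival rate $\lambda$ and mean service time $1/\mu<1/\lambda$,
\[
\Delta^*\le\frac1{\mu-\lambda}.
\]
Equality holds if and only if the service time is exponential.
\end{theorem}
\begin{IEEEproof}
The exponential case is in Corollary~\ref{cor:three}. For general service, the condition that $m(\beta)\ge1/(\mu-\lambda)$ for all $\beta>0$ is a delay differential inequality for $u$. Appendix~\ref{app:main} shows that it forces $u(x)=1+x/\mu$, which means exponential service.
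\end{IEEEproof}

\subsection{Missing Probability of Updates}
Approaching $\Delta^*$ may require $p_{\rm mis}$ to be close to one. Nevertheless, any positive missing probability already gives an improvement over deciding at every reception, unless the service is exponential.

\begin{proposition}\label{prop:everyp}
Let $\E[S^2]<\infty$ and $0<p<1$. There is a selective rule with $p_{\rm mis}=p$ and $\AuD<\E[T_0]$ if and only if the service time is not exponential. Equivalently, $\E[T_0\mid H_0]$ is almost surely constant if and only if the service time is exponential.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:everyp}.
\end{IEEEproof}

For bounded service times, simple rules can gain a great deal. The optimal rule for deterministic service in Corollary~\ref{cor:three} has $p_{\rm mis}=\rho$. For uniform service, decide at $t'_k$ exactly when $Y_k>2/\mu$. This event has probability $(1-\rho)e^{-\lambda(2/\mu-S_k)}$ given $S_k$, and it implies $T_k=S_k$. Hence
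\begin{equation}\label{eq:unif}
\AuD=\frac{2}{\mu(1-e^{-2\rho})}-\frac1\lambda,\qquad 1-p_{\rm mis}=\frac{(1-\rho)(1-e^{-2\rho})}{2\rho}.
\end{equation}

\subsection{Numerical Results}
Table~\ref{tb} evaluates the formulas at the operating point used in \cite{Bao}. The rows are in order of increasing service variance. The first two numerical columns increase down the table, whereas $\Delta^*$ peaks at exponential service. The last entry is $m(\gamma)$. At the same operating point, the rule behind \eqref{eq:unif} has an average AuD of $0.776$ and uses $31.6\%$ of the updates.

\begin{table}[h]
\centering
\caption{Average AuD for $\lambda=0.75$ and $\mu=1.5$.}\label{tb}
\begin{tabular}{lccc}
\toprule
Service & Poisson decisions, \eqref{eq:bao} & Every reception, $\E[T_0]$ & $\Delta^*$\\
\midrule
Deterministic & 2.0991 & 1.0000 & 0.6667\\
Uniform & 2.1658 & 1.1111 & 0\\
Gamma, shape $2$ & 2.2083 & 1.1667 & 0.4444\\
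Exponential & 2.3333 & 1.3333 & 1.3333\\
Gamma, shape $1/2$ & 2.6095 & 1.6667 & $\le1.0809$\\
\bottomrule
\end{tabular}
\end{table}

\section{Average AuD in Heavy Traffic}\label{sec:heavy}
We now fix the service distribution and let $\lambda$ increase to $\mu$. Both \eqref{eq:bao} and the bound of Theorem~\ref{th:main} diverge in this limit.

\subsection{Boundedness of the Average AuD}
\begin{theorem}\label{th:heavy}
For a fixed service distribution with mean $1/\mu$,
\[
\sup_{0<\lambda<\mu}\Delta^*<\infty
\]
if and only if the distribution is not exponential.
\end{theorem}
\begin{IEEEproof}
For non-exponential service, we find a weight on the gaps that favors idle periods without favoring long services too much. Repeating this weight keeps the conditional system time bounded, uniformly in $\lambda$. See Appendix~\ref{app:heavy}.
\end{IEEEproof}

The bound depends on the service distribution. Its existence needs no assumption on the support, the tail, or the smoothness of that distribution.

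\subsection{Missing Probability of Updates}
With finite variance, a bounded AuD needs only a logarithmic memory, and the fraction of updates used is polynomial in $1-\rho$.

\begin{proposition}\label{prop:heavy}
(a) Let $F$ be non-exponential with $\E[S^2]<\infty$. There are constants $C,K<\infty$ and $\lambda_0<\mu$, depending only on $F$, with the following property. For each $\lambda\in[\lambda_0,\mu)$, some selective rule that reads at most the last $K\ln\frac1{1-\rho}$ gaps satisfies
\[
\AuD\le C,\qquad 1-p_{\rm mis}\ge(1-\rho)^K .
\]
(b) For any $F$ and any $C>0$, a rule that uses each update at most once and has $\AuD\le C$ satisfies $1-p_{\rm mis}\le2e^{2\mu C}(1-\rho)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:propheavy}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We have studied how far the average AuD of an FCFS M/G/1 system can be reduced by a monitor that sees only reception times and is free to choose its decision rate.
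\begin{itemize}
\item With exponential service, no rule improves on deciding at every reception.
\item Every other service distribution with the same mean allows a strictly smaller average AuD, and one that stays bounded in heavy traffic.
\item Under this criterion, the variance does not rank service distributions. Uniform service beats deterministic service, and service of infinite variance beats exponential service.
\end{itemize}
We have not determined $\Delta^*$ exactly outside Theorem~\ref{th:logconcave} and the deterministic case. The best exponent of $1-\rho$ in Proposition~\ref{prop:heavy}(a) also remains open in general. It equals one for deterministic and uniform service, by the rules of Section~\ref{sec:fixed}.

\appendix

\subsection{Auxiliary Lemmas}\label{app:lemmas}
Fix $\lambda$. We work with real power series $G(s)=\sum_jc_js^j$ of finite norm
\[
\|G\|=\sum_{j\ge0}(1+j)|c_j|\lambda^j .
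\]
This norm is complete and submultiplicative, and the shift $\cS G=(G-G(0))/s$ is a bounded operator. The \emph{radius} of a series means its radius of convergence.

For a bounded measurable function $q\ge0$ of the history, let
\[
G_q(s)=\E\big[q(H_0)e^{(s-\lambda)T_0}\big].
\]
This series has nonnegative coefficients, $G_q(\lambda)=\E[q]$, and $G_q'(\lambda)=\E[qT_0]$. Let $\cC$ be the norm closure of $\{G_q:\E[qT_0]<\infty\}$. It is a closed convex cone of series with nonnegative coefficients. Every such $q$ can be scaled to take values in $[0,1]$, and $G(\lambda)$ and $G'(\lambda)$ are continuous in the norm. Therefore \eqref{eq:sel} gives
\begin{equation}\label{eq:cone}
\Delta^*\le G'(\lambda)/G(\lambda)\qquad\text{for every nonzero }G\in\cC .
\end{equation}

We use two classical facts \cite{Titchmarsh}.
\begin{itemize}
\item[(V)] Let $r>\lambda$. Suppose that a sequence in $\cC$ with radii at least $r$ has a finite pointwise limit on $(0,r)$, except possibly at one point. Then it converges in norm to an element of $\cC$ of radius at least $r$. Indeed, nonnegative coefficients make the sequence locally bounded in the disc $|s|<r$. Vitali's theorem gives locally uniform convergence, and Cauchy's estimates give convergence in norm.
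\item[(P)] A series with nonnegative coefficients and finite positive radius $r$ is singular at $s=r$ (Pringsheim's theorem).
\end{itemize}

A \emph{filter} is a measurable function $w\ge0$ on $(0,\infty)$ for which $v(y)=w(y)e^{\lambda y}/\lambda$ is bounded. Given a filter, put
\begin{equation}\label{eq:AB}
A(s)=\E[w(S)e^{sS}],\qquad B(s)=\E\Big[e^{sS}\int_S^\infty w(y)\,dy\Big],\qquad \alpha(s)=\frac{A(s)}s .
\end{equation}
These functions do not depend on $\lambda$. Both $A$ and $B$ have finite norm, because $\E[S]<\infty$. If $A\ne0$, then $\alpha$ is log-convex for $s>0$ wherever it is finite. Define the bounded operator $\cP G=A\cdot\cS G+G(0)B$. At any $s>0$ where the terms are finite,
\begin{equation}\label{eq:P}
\cP G(s)=\alpha(s)G(s)-\big(\alpha(s)-B(s)\big)G(0).
\end{equation}

\begin{lemma}\label{lem:step}
We have $\cP G_q=G_{\tilde q}$, where $\tilde q(H_0)=v(Y_0)q(H_{-1})$. Consequently $\cP\cC\subset\cC$.
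\end{lemma}
\begin{IEEEproof}
The pair $(X_0,S_0)$ is independent of $(T_{-1},H_{-1})$. Condition on $T_{-1}=t$ and let $0<s\le\lambda$. By \eqref{eq:lindley}, the event $X_0\le t$ contributes
\[
\E[v(S)e^{(s-\lambda)S}]\int_0^t\lambda e^{-\lambda x}e^{(s-\lambda)(t-x)}dx=\alpha(s)\big(e^{(s-\lambda)t}-e^{-\lambda t}\big)
\]
to the expectation of $v(Y_0)e^{(s-\lambda)T_0}$. The event $X_0>t$ contributes
\[
e^{-\lambda t}\,\E\Big[e^{(s-\lambda)S}\int_0^\infty\lambda e^{-\lambda x}v(S+x)\,dx\Big]=e^{-\lambda t}B(s).
\]
Multiplying by $q(H_{-1})$ and averaging gives \eqref{eq:P}. The last claim follows from the continuity of $\cP$.
\end{IEEEproof}

The next lemma describes what can be reached by repeating one filter.

\begin{lemma}\label{lem:res}
Let $r>\lambda$. Let $w$ be a filter such that $A$ and $B$ are finite on $[0,r]$ and $\alpha$ is strictly decreasing on $(0,r]$. Let $G\in\cC$ have radius at least $r$. Suppose that $s_0\in(0,r]$ satisfies
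\[
\alpha>B\ \text{ on }(0,s_0),\qquad \lim_{s\uparrow s_0}\frac{G(s)}{\alpha(s)-B(s)}=\infty .
\]
Then $\cC$ contains a series $\Gamma$ of radius at least $r$, with $\Gamma(0)=1$ and
\[
\Gamma(s)=\frac{\alpha(s)-B(s)}{\alpha(s)-\alpha(s_0)},\qquad s\in(0,r)\setminus\{s_0\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $G_n=\cP^nG$, which is finite on $[0,r)$. Fix $a\in(0,s_0)$ and put $\Lambda=\alpha(a)$.

For $s\in(a,s_0)$, equation \eqref{eq:P} gives $G_n(0)\le G_n(s)\le\alpha(s)^nG(s)$, and $\alpha(s)<\Lambda$. Hence $\sum_n\Lambda^{-n}G_n(0)<\infty$. For every $s\in(a,r)$ we have $\alpha(s)<\Lambda$ and
\[
G_{n+1}(s)\le\alpha(s)G_n(s)+B(s)G_n(0).
\]
It follows that $R=\sum_{n\ge0}\Lambda^{-n}G_n$ is finite on $(a,r)$, and therefore on $[0,r)$. By (V), $R\in\cC$.

Summing \eqref{eq:P} over $n$ gives
\begin{equation}\label{eq:res}
(\alpha(s)-\Lambda)R(s)=(\alpha(s)-B(s))R(0)-\Lambda G(s),\qquad 0<s<r .
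\end{equation}
At $s=a$ this reads $R(0)=\alpha(a)G(a)/(\alpha(a)-B(a))$. As $a\uparrow s_0$, we have $\Lambda\to\alpha(s_0)>0$ and so $R(0)\to\infty$. Divide \eqref{eq:res} by $R(0)$ and apply (V) to $R/R(0)$.
\end{IEEEproof}

To use Lemma~\ref{lem:res}, we need elements of $\cC$ with a large radius. The next three lemmas provide them, even for heavy-tailed service.

\begin{lemma}\label{lem:seed}
There is a $q$ such that $G_q$ is nonzero and has radius greater than $\lambda$.
\end{lemma}
\begin{IEEEproof}
Let $h(y)=1-e^{-y}$. We have $Y_0\ge S_0$, with strict inequality with probability $1-\rho$. So we can choose $c$ with $\E[h(S)]<c<\E[h(Y_0)]$. By the ergodic theorem, the event
\[
\mathcal E=\Big\{\sum_{i=0}^{n-1}h(Y_{-i})\ge cn-K_0\ \text{ and }\ \sum_{i=0}^{n-1}Y_{-i}\le K_0n\ \text{ for all }n\ge1\Big\}
\]
has positive probability for large $K_0$. It is determined by $H_0$.

Let $I$ be the least $i\ge0$ such that update $-i$ finds the system empty. It is almost surely finite. On $\mathcal E\cap\{I=n\}$ we have $Y_{-i}=S_{-i}$ for $0\le i<n$, and
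\[
T_0\le S_0+\dots+S_{-n}\le K_0(n+1).
\]
The probability of this event is at most $\Pr\{\sum_{i=0}^{n-1}h(S_{-i})\ge cn-K_0\}$, which decays exponentially in $n$ by Hoeffding's inequality. Thus $\E[\mathbf 1_{\mathcal E}e^{\epsilon T_0}]<\infty$ for some $\epsilon>0$. Take $q=\mathbf 1_{\mathcal E}$.
\end{IEEEproof}

A \emph{test filter at} $\sigma>0$ is a bounded filter with bounded support such that $B(\sigma)>\alpha(\sigma)$ and $\alpha'(\sigma)<0$. We also note that the log-convexity of $\phi$ gives
\begin{equation}\label{eq:tilt}
0\le-\phi'(x)/\phi(x)\le1/\mu,\qquad x\ge0 .
\end{equation}

\begin{lemma}\label{lem:test}
There is a test filter at every $\sigma\in(0,\mu)$. There is also one at $\sigma=\mu$, except possibly when
\begin{equation}\label{eq:except}
\phi(x)=e^{-(1-\kappa)x/\mu}(1+x/\mu)^{-\kappa}\quad\text{for some }\kappa\in[0,1].
\end{equation}
\end{lemma}
\begin{IEEEproof}
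Let $X_\sigma$ be exponential with rate $\sigma$ and independent of $S$. Take $w(y)=e^{-\sigma y}h(y)\mathbf 1\{y\le M\}$, with $h\ge0$ bounded. As $M\to\infty$,
\[
A(\sigma)\to\E[h(S)],\qquad A'(\sigma)\to\E[Sh(S)],\qquad \sigma B(\sigma)\to\E[h(S+X_\sigma)].
\]
It is therefore enough to find $h$ with
\begin{equation}\label{eq:h}
\sigma\E[Sh(S)]<\E[h(S)]<\E[h(S+X_\sigma)].
\end{equation}
For $\sigma<\mu$, take $h(y)=1+\epsilon(1-e^{-y})$, where $\epsilon>0$ and $(1+\epsilon)\sigma<\mu$.

For $\sigma=\mu$, consider the following linear functionals on bounded measurable functions:
\[
\ell_1(h)=\E[h(S+X_\mu)]-\E[h(S)],\qquad \ell_2(h)=\mu\E[Sh(S)]-\E[h(S)].
\]
Both vanish on constants, and $\ell_1\neq0$. If they are linearly independent, choose $h$ with $\ell_1(h)=1$ and $\ell_2(h)=-1$, and add a constant to make it nonnegative. This gives \eqref{eq:h}.

Otherwise $\ell_2=\kappa\ell_1$ for some real $\kappa$. Taking $h(y)=e^{-xy}$ gives
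\[
-\frac{\phi'(x)}{\phi(x)}=\frac1\mu\Big(1-\frac{\kappa x}{\mu+x}\Big).
\]
By \eqref{eq:tilt}, $0\le\kappa\le1$. Integration gives \eqref{eq:except}.
\end{IEEEproof}

\begin{lemma}\label{lem:radius}
For every $r<\mu$, the cone $\cC$ has a nonzero element of radius at least $r$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the supremum of the radii of the nonzero elements of $\cC$. By Lemma~\ref{lem:seed}, $\sigma>\lambda$. Suppose that $\sigma<\mu$, and take a test filter at $\sigma$. Its $A$ and $B$ are entire, and $A(0)>0$. By log-convexity and continuity, $\alpha'<0$ on $(0,\sigma_1]$ for some $\sigma_1>\sigma$.

The function $\alpha-B$ tends to $+\infty$ at zero and is negative at $\sigma$. Let $s_0\in(0,\sigma)$ be its first zero. Choose $r$ with $\max(\lambda,s_0)<r<\sigma$, and a nonzero $G\in\cC$ of radius at least $r$. Lemma~\ref{lem:res} shows that $\cC$ contains the Taylor series of
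\[
\frac{A(s)-sB(s)}{A(s)-s\alpha(s_0)} .
\]
On $[0,\sigma_1]$ the denominator vanishes only at $s_0$. This zero is simple, and the numerator vanishes there too. The quotient is therefore analytic at every point of $[0,\sigma_1]$. By (P), its radius exceeds $\sigma_1$, which contradicts the definition of $\sigma$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:bound}}\label{app:bound}
Take $w(y)=e^{-(\lambda+\beta)y}$ and $r=s_0=\min(\lambda+\beta,\mu)>\lambda$. Then
\[
A(s)=\phi(\lambda+\beta-s),\qquad B(s)=\frac{A(s)}{\lambda+\beta}.
\]
Both are finite on $[0,r]$, and $\alpha>B$ on $(0,r)$. By \eqref{eq:tilt}, $(\ln\alpha)'(s)\le1/\mu-1/s<0$ on $(0,r)$. Definition \eqref{eq:u} gives $\alpha(r)=1/(\mu u(\beta-\gamma))$, both for $\beta\le\gamma$ and for $\beta>\gamma$. The inequality $\alpha(\lambda)>\alpha(r)$ says that the denominator in \eqref{eq:m} is positive.

We claim that $\cC$ contains a series of radius at least $r$ that equals
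\begin{equation}\label{eq:Gamma}
\Gamma_\beta(s)=\frac{\alpha(s)-B(s)}{\alpha(s)-\alpha(r)}
=\Big(1-\frac{s}{\lambda+\beta}\Big)\Big(1-\frac{s\,u(\lambda+\beta-s)}{\mu u(\beta-\gamma)}\Big)^{-1}
\end{equation}
on $(0,r)$. There are three cases.

\emph{Case $\beta<\gamma$.} Here $r=\lambda+\beta<\mu$, and $\alpha(s)-B(s)\to0$ as $s\uparrow r$. Apply Lemma~\ref{lem:res} to an element given by Lemma~\ref{lem:radius}.

\emph{Case $\beta=\gamma$.} For each $s\in(0,\mu)$, we have $\Gamma_\beta(s)\to\Gamma_\gamma(s)<\infty$ as $\beta\uparrow\gamma$. Applying (V) on $(0,r')$ for each $r'\in(\lambda,\mu)$ proves the claim. Moreover, $u(x)=1+x/\mu+o(x)$ as $x\downarrow0$, so
\begin{equation}\label{eq:blow}
\Gamma_\gamma(\mu-x)=\frac{x}{\mu-(\mu-x)u(x)}\longrightarrow\infty ,
\end{equation}
because the denominator is positive and is $o(x)$.

\emph{Case $\beta>\gamma$.} Here $r=\mu$, and $\alpha-B$ is positive and bounded near $\mu$. By \eqref{eq:blow}, Lemma~\ref{lem:res} applies with $G=\Gamma_\gamma$.

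This proves the claim. Logarithmic differentiation of \eqref{eq:Gamma} gives $\Gamma_\beta'(\lambda)/\Gamma_\beta(\lambda)=m(\beta)$, and \eqref{eq:cone} finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:logconcave}}\label{app:logconcave}
By log-concavity, $\theta$ exists in $(0,\infty]$ and $\E[e^{sS}]<\infty$ for $s<\theta$. In particular, $\E[T_0]<\infty$. If $\theta<\infty$, then $e^{\theta y}f(y)$ is positive and nondecreasing on $(0,\infty)$. In that case
\begin{equation}\label{eq:hazard}
\bar F(z):=\Pr\{S>z\}\ge f(z)/\theta ,
\end{equation}
and integration over $z$ gives $\theta\ge\mu$.

\emph{Upper bound.} Put $\Phi(s)=\E[e^{sS}]=\sum_jc_js^j$. For the filter $w=\mathbf 1_{[M,M+1]}$, both $A$ and $\Phi-B$ lie coefficientwise between $0$ and $\E[e^{sS}\mathbf 1\{S\ge M\}]$. They tend to zero in norm as $M\to\infty$. Applying these filters to $G_q$ with $q\equiv1$ shows that $(1-\rho)\Phi\in\cC$.

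For the filter $w=\mathbf 1_{(0,\epsilon]}/F(\epsilon)$, we have $A\to1$ and $B\to0$ in norm as $\epsilon\downarrow0$. Hence $\cS\cC\subset\cC$, and $\cS^n\Phi\in\cC$ for every $n$.

Let $\delta$ be the infimum of the right side of \eqref{eq:cone}, and let $b_n=\sum_{j\ge n}(j-n)c_j\lambda^j>0$. For $n\ge1$, the series $\cS^n\Phi$ gives
\[
\lambda\delta\le\frac{b_n}{\sum_{j\ge n}c_j\lambda^j}=\frac{b_n}{b_{n-1}-b_n}.
\]
Thus $b_n\ge b_0\big(\lambda\delta/(1+\lambda\delta)\big)^n$. On the other hand, $\limsup_n b_n^{1/n}\le\lambda/\theta$. It follows that $\Delta^*\le\delta\le1/(\theta-\lambda)$.

\emph{Lower bound.} We may assume $\theta<\infty$. Put $\eta=\theta-\lambda>0$. Call a probability density $g$ on $(0,\infty)$ \emph{admissible} if $e^{\eta t}g(t)$ is nondecreasing.

\emph{Step 1: observing a gap preserves admissibility.} Suppose that $T_{k-1}$ has an admissible density $g$, given the gaps observed so far. By \eqref{eq:lindley}, the conditional density of $(Y_k,T_k)$ at $(y,t)$ is
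\[
\lambda e^{-\lambda(y-t)}f(t\wedge y)\int_{(t-y)^+}^\infty e^{-\lambda x}g(x)\,dx ,
\]
where $t\wedge y=\min(t,y)$. The region $t<y$ corresponds to an update that finds the system empty, and $t>y$ to one that waits. Multiplying by $e^{\eta t}$ and using $t=(t\wedge y)+(t-y)^+$ gives
\[
\lambda e^{-\lambda y}\cdot e^{\theta(t\wedge y)}f(t\wedge y)\cdot\Psi\big((t-y)^+\big),\qquad
\Psi(a)=\int_0^\infty e^{-\theta x}\,e^{\eta(a+x)}g(a+x)\,dx .
\]
Each factor is nondecreasing in $t$. So the density of $T_k$ is admissible when we also condition on $Y_k$.

\emph{Step 2: waiting cannot bring the age below $1/\eta$.} For $z\ge0$, let
\[
\omega_z(t)=\Pr\{Y_1>z\mid T_0=t\}=\bar F(z)+e^{-\lambda t}J(z),\qquad J(z)=\int_0^zf(y)e^{-\lambda(z-y)}dy,
\]
and put $\psi_z(t)=(t+z-1/\eta)\,\omega_z(t)$. We show that
\begin{equation}\label{eq:psi}
\int_0^\infty\psi_z(t)g(t)\,dt\ge0\qquad\text{for every admissible }g .
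\end{equation}
Reweighting a distribution by a nondecreasing function cannot lower its mean. Hence the density proportional to $g(t)\omega_z(t)$ has a mean at least as large as the density proportional to $e^{-\eta t}\omega_z(t)$.

The latter is a mixture of exponential densities with rates $\eta$ and $\theta$, with weights proportional to $\bar F(z)/\eta$ and $J(z)/\theta$. For $z>0$, the monotonicity of $e^{\theta y}f(y)$ and \eqref{eq:hazard} give
\[
\frac{J(z)}\theta\le\frac{f(z)}\theta\cdot\frac{e^{\eta z}-1}\eta\le(e^{\eta z}-1)\frac{\bar F(z)}\eta ,
\]
and $J(0)=0$. So the first component has probability at least $e^{-\eta z}$, and the mean is at least $e^{-\eta z}/\eta\ge1/\eta-z$. This proves \eqref{eq:psi}.

\emph{Step 3: passage to the stationary queue.} Let $\Xi$ be exponential with rate $\eta$ and independent of the queue. Run \eqref{eq:lindley} from $T^{(n)}_{-n}=\Xi$, with the same $X_k$ and $S_k$. For $k>-n$,
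\[
T^{(n)}_k=\max\Big\{\Xi+\sum_{j=-n+1}^k(S_j-X_j),\ \max_{-n<i\le k}\Big[S_i+\sum_{j=i+1}^k(S_j-X_j)\Big]\Big\}.
\]
The sums have negative drift. For each fixed $k$, we therefore have $T_k^{(n)}=T_k$ and $Y^{(n)}_k=Y_k$ for all large $n$, almost surely. Also $T_0^{(n)}\le T_0+\Xi$, which is integrable.

Steps 1 and 2 apply to the auxiliary queue. By dominated convergence, $\E[q\,\psi_z(T_0)]\ge0$ for every bounded $q\ge0$ that depends on finitely many gaps of $H_0$. Martingale convergence then gives $\E[\psi_z(T_0)\mid H_0]\ge0$ almost surely.

The function $\psi_z(t)$ is a linear combination of $1$, $t$, $e^{-\lambda t}$, and $te^{-\lambda t}$, with coefficients continuous in $z$. The last inequality therefore holds for all $z$ simultaneously, almost surely. For any reception-driven rule, conditioning on $(H_0,\xi_0)$ in \eqref{eq:aud} now gives
\[
\E[N_0]\Big(\AuD-\frac1\eta\Big)=\E\Big[\sum_{z\in\cZ_0}\E[\psi_z(T_0)\mid H_0]\Big]\ge0 .
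\]
The interchange is valid because the negative part is bounded by $N_0/\eta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
By Theorem~\ref{th:bound} and Corollary~\ref{cor:three}, it suffices to show that the service is exponential whenever $m(\beta)\ge1/\gamma$ for all $\beta>0$.

Since the denominator in \eqref{eq:m} is positive, this assumption is equivalent to
\[
\mathcal L[u](\beta):=u(\beta)-\lambda u'(\beta)-\Big(\frac1\beta+\frac1\gamma\Big)\big(\mu u(\beta-\gamma)-\lambda u(\beta)\big)\ge0,\qquad\beta>0 .
\]
The operator $\mathcal L$ is linear, and $u_0(x)=1+x/\mu$ satisfies $\mathcal L[u_0]=0$. Write $u=u_0\cdot(1-D)$. The function $D$ is continuous on $[-\gamma,\infty)$ and smooth on $(0,\infty)$. It satisfies
\[
D=0\ \text{ on }[-\gamma,0],\qquad D<1,\qquad D(\beta)=o(\beta)\ \text{ as }\beta\downarrow0 .
\]
The last property uses $\E[S]=1/\mu$. Expanding $\mathcal L[u_0D]\le0$ and using $\mathcal L[u_0]=0$, we obtain
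\begin{equation}\label{eq:delay}
D'(\beta)\ge k(\beta)\big(D(\beta)-D(\beta-\gamma)\big),\qquad
k(\beta)=\Big(\frac1\beta+\frac1\gamma\Big)\frac{\mu(\lambda+\beta)}{\lambda(\mu+\beta)} .
\end{equation}
Here $k(\beta)>1/\gamma$ for all $\beta>0$, and $k(\beta)=1/\beta+O(1)$ as $\beta\downarrow0$.

We first show that $D$ is nondecreasing. On $(0,\gamma]$, inequality \eqref{eq:delay} reads $D'\ge kD$. So $D(\beta)\exp(\int_\beta^\gamma k)$ is nondecreasing. This product tends to zero as $\beta\downarrow0$, since its factors are $o(\beta)$ and $O(1/\beta)$. Hence $D\ge0$, and then $D'\ge0$, on $(0,\gamma]$.

Suppose next that $D$ is nondecreasing on $[-\gamma,n\gamma]$ for some $n\ge1$. On $[n\gamma,(n+1)\gamma]$ we have $D(\beta-\gamma)\le D(n\gamma)$, so $D'\ge k\,(D-D(n\gamma))$. An integrating factor gives $D\ge D(n\gamma)$, and hence $D'\ge0$, on this interval. By induction, $D$ is nondecreasing. It has a limit $D_\infty\in[0,1]$.

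Now
\[
\int_0^\infty\big(D(\beta)-D(\beta-\gamma)\big)\,d\beta=\lim_{x\to\infty}\int_{x-\gamma}^xD(\beta)\,d\beta=\gamma D_\infty ,
\]
and the integrand is nonnegative. If $D_\infty>0$, integrating \eqref{eq:delay} and using $k>1/\gamma$ would give $D_\infty>D_\infty$. Therefore $D\equiv0$, that is, $\phi(x)=\mu/(\mu+x)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:everyp}}\label{app:everyp}
Let $\hat T=\E[T_0\mid H_0]$. By \eqref{eq:sel}, a selective rule with $p_{\rm mis}=p$ has $\AuD=\E[q\hat T]/(1-p)$. This is minimized by selecting the lowest fraction $1-p$ of the values of $\hat T$, with ties broken at random. The minimum is below $\E[T_0]$ if and only if $\hat T$ is not almost surely constant.

For exponential service, Corollary~\ref{cor:three} shows that no rule goes below $\E[T_0]=1/\gamma$. So $\hat T$ is constant.

Conversely, suppose that $\hat T$ equals a constant $c$. Then $G'(\lambda)=cG(\lambda)$ for every $G\in\cC$. By Appendix~\ref{app:bound}, $m(\beta)=c$ for every $\beta$. Put
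\[
\chi(\beta)=1-\lambda\,\frac{u(\beta)-1}\beta,\qquad\beta>0 .
\]
For $\beta<\gamma$, the denominator in \eqref{eq:m} is $\beta\chi(\beta)$, and \eqref{eq:m} becomes $m=\chi'/\chi+(1-\chi)/(\lambda\chi)$. Thus $\chi'=(c+1/\lambda)\chi-1/\lambda$ on $(0,\gamma)$, and
\[
\chi(\beta)=\frac1{1+\lambda c}+c_1e^{(c+1/\lambda)\beta}
\]
for a constant $c_1$. By analyticity, this formula holds for all $\beta>0$. Jensen's inequality gives $1\le u(\beta)\le e^{\beta/\mu}$. Since $c+1/\lambda>1/\mu$, we must have $c_1=0$. Then $u$ is affine, so $u(\beta)=1+\beta/\mu$ and the service is exponential. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:heavy}}\label{app:heavy}
For exponential service, $\Delta^*=1/(\mu-\lambda)$ is unbounded. Let $F$ be non-exponential.

\emph{Step 1: a filter that does not depend on $\lambda$.} We find a bounded filter supported in some $(0,M]$, and a point $s_0\in(0,\mu)$, such that
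\begin{equation}\label{eq:good}
B(s_0)>\alpha(s_0)>\alpha(\mu).
\end{equation}
If there is a test filter at $\mu$, use it and take $s_0$ slightly below $\mu$.

Otherwise, Lemma~\ref{lem:test} gives \eqref{eq:except}, and $\kappa<1$ because $F$ is not exponential. So $S$ is a constant or a shifted gamma variable. For the function $w(y)=e^{-\mu y/2}$, the formulas \eqref{eq:AB} give $A(s)=\E[e^{(s-\mu/2)S}]$, which is finite for $s<3\mu/2$, and $B=2A/\mu$. Moreover,
\[
\frac{\alpha(\mu)}{\alpha(\mu/2)}=\Big(\frac{\sqrt e}2\Big)^{1-\kappa}<1 .
\]
Thus \eqref{eq:good} holds for $s_0$ slightly above $\mu/2$. By monotone convergence, it still holds after $w$ is truncated at a large $M$.

Put $\Lambda=\alpha(s_0)$. Choose $s_1>\mu$ with $\alpha(s_1)<\Lambda$, and choose $\lambda_0\in(s_0,\mu)$. By the convexity of $\alpha$,
\[
\zeta:=\max_{\lambda_0\le s\le\mu}\alpha(s)/\Lambda\in(0,1).
\]
All these quantities depend only on $F$.

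\emph{Step 2: repeating the filter.} Fix $\lambda\in[\lambda_0,\mu)$. Take $q$ with $\E[q]>0$ and $\E[qT_0]<\infty$, which exists by Lemma~\ref{lem:seed}. Let $G_n=\cP^nG_q$, and note that $G_0(0)>0$. By \eqref{eq:P} and \eqref{eq:good}, $G_{n+1}(s_0)\ge\Lambda G_n(s_0)$. Since $s_0<\lambda$,
\begin{equation}\label{eq:growth}
G_i(0)\le G_i(s_0)\le\Lambda^{i-n}G_n(s_0)\le\Lambda^{i-n}G_n(\lambda),\qquad0\le i\le n .
\end{equation}
Let $\cQ G=A\cdot\cS G$, so that $\cP G=\cQ G+G(0)B$. Then
\[
G_n=\cQ^nG_0+V_n,\qquad V_n=\sum_{i=0}^{n-1}G_i(0)\,\cQ^{n-1-i}B .
\]
All these series have nonnegative coefficients, and $\cQ G(s)\le\alpha(s)G(s)$ for any such series. By convexity and \eqref{eq:growth},
\[
V_n'(\lambda)\le\frac{V_n(s_1)}{s_1-\mu}\le C_0\,G_n(\lambda),\qquad C_0=\frac{B(s_1)}{(s_1-\mu)(\Lambda-\alpha(s_1))} .
\]
For the other term, $A'\le MA$ and $(\cS G)'(s)\le G'(s)/s$ give $(\cQ G)'(\lambda)\le\alpha(\lambda)\big(G'(\lambda)+MG(\lambda)\big)$. By induction,
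\[
(\cQ^nG_0)'(\lambda)\le\alpha(\lambda)^n\big(G_0'(\lambda)+nMG_0(\lambda)\big).
\]
Using \eqref{eq:growth} with $i=0$, we conclude that
\begin{equation}\label{eq:final}
\frac{G_n'(\lambda)}{G_n(\lambda)}\le C_0+\zeta^n\,\frac{G_0'(\lambda)+nMG_0(\lambda)}{G_0(0)} .
\end{equation}
Letting $n\to\infty$ gives $\Delta^*\le C_0$ for all $\lambda\in[\lambda_0,\mu)$. For $\lambda<\lambda_0$, Theorem~\ref{th:main} gives $\Delta^*\le1/(\mu-\lambda_0)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:heavy}}\label{app:propheavy}
(a) Since $\E[S^2]<\infty$, we may take $q\equiv1$ in Appendix~\ref{app:heavy}. Let $\bar v=e^{\mu M}\sup_yw(y)/\lambda_0$, which bounds $v$ for every $\lambda\in[\lambda_0,\mu)$. Consider the selective rule
\[
q_n(H_k)=\prod_{i=0}^{n-1}\frac{v(Y_{k-i})}{\bar v}.
\]
By Lemma~\ref{lem:step}, its series is $G_n/\bar v^n$. By \eqref{eq:standard} and \eqref{eq:final},
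\[
\AuD\le C_0+\zeta^n\,\frac{\E[T_0]+nM}{1-\rho}\le C_0+\frac{C_1\zeta^{n/2}}{(1-\rho)^2},
\]
where $C_1$ depends only on $F$. Choose $n=\lceil4\ln(1-\rho)/\ln\zeta\rceil$. Then $\AuD\le C_0+C_1$. By \eqref{eq:growth},
\[
1-p_{\rm mis}=G_n(\lambda)/\bar v^n\ge(1-\rho)(\Lambda/\bar v)^n .
\]
For $\lambda\ge\lambda_0$, the quantity $\ln\frac1{1-\rho}$ is bounded away from zero. Hence $n$ is at most a constant multiple of it, and both claims follow for a large enough $K$.

(b) Here $N_0\in\{0,1\}$, and \eqref{eq:aud} gives $\E[T_0\mid N_0=1]\le C$. Two applications of Markov's inequality, together with \eqref{eq:standard}, give
\[
\frac{1-p_{\rm mis}}2\le\Pr\{T_0\le2C\}\le e^{2\lambda C}\,\E[e^{-\lambda T_0}]\le e^{2\mu C}(1-\rho).
\]
This proves (b). \hfill$\blacksquare$

\end{document}
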